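# Sharp Bounds between the Maximum Singularity Degree and the Implicit Problem Singularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Three integers describe the failure of strict feasibility in a semidefinite program. The singularity degree (SD) and the maximum singularity degree (MSD) are the lengths of the shortest and longest facial reduction sequences. The implicit problem singularity (IPS) counts the constraints that facial reduction makes redundant. Hu proved that MSD equals IPS for linear programs with independent constraints, and that computing MSD is NP-hard for semidefinite programs.

We determine how much of this identity survives in semidefinite programming. For a single semidefinite cone, we find all values that SD, MSD and IPS can take together, for every matrix order and every maximum feasible rank. For systems with $m$ independent constraints, diagonal blocks of order at most $k$ and feasible set $\{0\}$, we prove the sharp bounds $1+(m-1)/k\le \mathrm{MSD}\le m$. For every fixed $k\ge2$, approximating MSD on these systems within any constant factor below $k$ is NP-hard. Without the assumption on the feasible set, no polynomial-time algorithm achieves a factor $n^{1-\varepsilon}$ for total order $n$ unless P = NP, even with blocks of order at most two.

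**Key Words:** semidefinite program, second-order cone program, facial reduction, maximum singularity degree, implicit problem singularity, hardness of approximation

## 1 Introduction

Let $F$ be the set of positive semidefinite solutions of a system of independent linear equations. If $F$ is nonempty but contains no positive definite matrix, the *facial reduction (FR)* algorithm of Borwein and Wolkowicz [3] passes to smaller faces of the cone until strict feasibility holds, see [4]. The least number of steps is the *singularity degree (SD)*, which governs Sturm's error bound [14].

Im and Wolkowicz [11] study two further parameters. The *maximum singularity degree (MSD)* is the largest number of steps. It bounds the number of iterations of every implementation, and it has been used to prove sharp bounds on SD [8]. The *implicit problem singularity (IPS)* is the number of equations that are redundant on the final face. It measures degeneracy and sharpens the Barvinok–Pataki rank bound [9]. It is known that $\mathrm{SD}\le\mathrm{MSD}\le\mathrm{IPS}$, see [9, 10]. Im [9, Section 4] asks how far apart these numbers can be, and lists individual examples.

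Hu [6] shows that $\mathrm{MSD}=\mathrm{IPS}$ for *linear programming (LP)*, because each minimal FR step makes exactly one equation redundant. For *semidefinite programming (SDP)*, he shows that this argument fails and that computing MSD exactly is NP-hard. The identity itself already fails for $2\times2$ matrices [7, Section 4]. We know of no earlier lower bound for MSD in terms of IPS beyond LP.

We find the best such bound and settle how well it can be used to estimate MSD. The results are as follows.

- A lower bound for MSD that holds for every block structure. For LP it reduces to Hu's identity (Theorem 3.1).
- A complete description of the triples $(\mathrm{SD},\mathrm{MSD},\mathrm{IPS})$ that occur over $\mathbb S^n_+$ with a given maximum feasible rank. This answers Im's question for the semidefinite cone (Theorem 3.3).
- An extremal formula. For $n\ge 2d+2$, the largest IPS compatible with $\mathrm{MSD}=d\ge1$ is one more than the Turán number $\mathrm{ex}(n,K_{d+2})$ (Corollary 3.1).
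- The exact approximation threshold for MSD when $F=\{0\}$ and the blocks have order at most $k$. Counting the constraints achieves the factor $k$, and for $k\ge2$ every smaller constant is NP-hard (Corollary 4.1 and Theorem 4.1).
- Hardness of approximation within $n^{1-\varepsilon}$ when the assumption $F=\{0\}$ is dropped, even for second-order cone programs with $\mathrm{SD}=1$ (Theorem 4.2).

Several ingredients come from earlier work. The dimension count in Section 3.1 follows Friedland and Loewy [5], who show that a large space of symmetric matrices contains a nonzero matrix whose extreme eigenvalue has high multiplicity. A large kernel alone does not give many FR steps, so we need a long chain of distinct kernels. For chains of length two, the count agrees with the bound of Li and Shu [13] on matrix inequalities describing a ball, which improves on Kummer [12]. Our extremal systems tie a diagonal entry to an earlier off-diagonal entry, as in Sturm's example [14]. From [6] we take two devices: restricting an FR sequence to a face, and using a zero diagonal entry to delay the use of a constraint.

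Section 2 fixes the notation. Sections 3.1 and 3.2 prove the lower bound, Section 3.3 constructs systems attaining it, and Section 3.4 gives the classification. Section 4.1 specializes the bound to small blocks. Sections 4.2 and 4.3 contain the two hardness results.

## 2 Notation and Preliminaries

Write $t(a)=a(a+1)/2$. Fix block orders $n_1,\dots,n_p$ with sum $n\ge1$. Let $\mathcal E$ be the space of symmetric block-diagonal matrices with these block orders, and let $\mathcal K=\mathcal E\cap\mathbb S^n_+$. The case $p=1$ is standard SDP, and blocks of order one give LP. Blocks of order at most two give second-order cone programs, since $\mathbb S^2_+$ is a three-dimensional Lorentz cone.

Let $A_1,\dots,A_m\in\mathcal E$ be linearly independent, and put $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$. We consider systems

$$F=\{X\in\mathcal K\mid \mathcal A(X)=b\}\neq\emptyset,\qquad \mathcal L^\perp=\{\mathcal A^*(y)\mid b^Ty=0\}.$$

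For a subspace $\mathcal N\subseteq\mathcal E$, let $F_{\mathcal N}$ be the system whose data matrices form a basis of $\mathcal N$ and whose right-hand side is zero. For this system, $\mathcal L^\perp=\mathcal N$.

A *block subspace* is a subspace $V=V^{(1)}\oplus\dots\oplus V^{(p)}$ with $V^{(j)}\subseteq\mathbb R^{n_j}$. The faces of $\mathcal K$ are the sets $\mathcal K(V)=\{X\in\mathcal K\mid \operatorname{Im}X\subseteq V\}$ for block subspaces $V$. We write $W|_V$ for the restriction to $V$ of the bilinear form of $W\in\mathcal E$. It is again block-diagonal. If $W|_V\succeq0$, then

$$\ker (W|_V)=\{v\in V\mid v^TWv=0\}.\tag{1}$$

An *FR step* from $V$ to $V'$ is given by an *exposing vector* $W\in\mathcal L^\perp$ with $0\ne W|_V\succeq0$ and $V'=\ker(W|_V)$. An *FR sequence* of length $\ell$ is a chain of steps $\mathbb R^n=V_0\supsetneq\dots\supsetneq V_\ell$ that cannot be extended. Every FR sequence ends at the same subspace $V_*$, and $\mathcal K(V_*)$ is the smallest face containing $F$, see [3, 4]. The least and greatest lengths are $\mathrm{SD}(F)$ and $\mathrm{MSD}(F)$.

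We put $\rho_j=\dim V_*^{(j)}$ and $\rho=\sum_j\rho_j$. Thus $\rho$ is the maximum rank of a feasible matrix.

Define $\mathcal M(V)=\{W\in\mathcal L^\perp\mid W|_V=0\}$. The implicit problem singularity is

$$\mathrm{IPS}(F):=m-\dim\mathcal A(\operatorname{span}\mathcal K(V_*))=\dim\mathcal M(V_*).\tag{2}$$

For the second equality, note that the middle expression is the dimension of $\{y\mid \mathcal A^*(y)|_{V_*}=0\}$. Each such $y$ satisfies $b^Ty=\langle\mathcal A^*(y),X\rangle=0$ for $X\in F$, and $\mathcal A^*$ is injective.

All three parameters vanish under strict feasibility. Otherwise we have the following standard facts.

**Fact 2.1.** *If $\rho<n$, then $1\le\mathrm{SD}(F)\le\mathrm{MSD}(F)\le\min\{n-\rho,\ \mathrm{IPS}(F)\}$.*

Indeed, each step decreases $\dim V$ and increases $\dim\mathcal M(V)$.

**Fact 2.2.** *We have $F=\{0\}$ if and only if $\mathcal L^\perp$ contains a positive definite matrix. In this case $\mathrm{SD}(F)=1$ and $\mathrm{IPS}(F)=m$.*

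This follows from the separation theorem and (2).

## 3 Maximum Singularity Degree and Implicit Problem Singularity

### 3.1 Building FR Sequences Backwards

For LP, a longest sequence is obtained by making each successive step as small as possible. For SDP we work from the other end and make the last step as small as possible.

**Lemma 3.1.** *Let $\mathcal N\subseteq\mathcal E$ be a subspace of dimension at least two that contains a positive definite matrix $P$. Among the singular positive semidefinite matrices in $\mathcal N$, let $Z$ have the least nullity. Then $Z\neq0$. Moreover, if $0\ne v\in\ker Z$ and $W\in\mathcal N$ satisfies $Wv=0$, then $\ker Z\subseteq\ker W$.*

*Proof.* After a congruence by $P^{-1/2}$, we may assume $P=I$. Let $r$ be the nullity of $Z$, and order eigenvalues increasingly. For every $Y\in\mathcal N$, the matrix $Y-\lambda_1(Y)I\in\mathcal N$ is singular and positive semidefinite. Hence

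$$\lambda_1(Y)=\dots=\lambda_r(Y)\quad\text{for all }Y\in\mathcal N.\tag{3}$$

Some $Y\in\mathcal N$ is not a multiple of $I$, so $r<n$ and $Z\ne0$.

For small $\eta>0$, we have $\lambda_{r+1}(Z\pm\eta W)>0$ by continuity. Both matrices annihilate $v$, so zero is among their first $r$ eigenvalues. By (3), both are positive semidefinite.

Let $u\in\ker Z$. The numbers $u^T(Z\pm\eta W)u=\pm\eta\, u^TWu$ are both nonnegative, so they vanish. Therefore $(Z+\eta W)u=0$, which gives $Wu=0$. □

For $0\le r\le a$, define

$$\gamma(a,r)=t(a)-t(a-r)=a+(a-1)+\dots+(a-r+1).$$

This is nondecreasing in $a$. Blocks of order zero are allowed in the next lemma.

**Lemma 3.2.** *Let $\mathcal N\subseteq\mathcal E$ be a subspace containing a positive definite matrix $P$. There are positive semidefinite matrices $Z_1,\dots,Z_\ell\in\mathcal N$ with*

$$\mathbb R^n\supsetneq\ker Z_1\supsetneq\dots\supsetneq\ker Z_\ell=\{0\},$$

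*and integers $0\le r_j\le n_j$ with $\sum_jr_j=\ell-1$, such that*

$$\dim\mathcal N\le1+\sum_{j=1}^p\gamma(n_j,r_j).\tag{4}$$

*Proof.* We use induction on $\dim\mathcal N$. If the dimension is one, take $\ell=1$, $Z_1=P$ and all $r_j=0$.

Otherwise choose $Z$ as in Lemma 3.1. Its kernel is a block subspace, so it contains a nonzero vector $v$ supported in a single block, say block $h$. Put $\mathcal N'=\{W\in\mathcal N\mid Wv=0\}$. The vector $Wv$ is supported in block $h$, and $Pv\ne0$. Hence

$$1\le\dim\mathcal N-\dim\mathcal N'\le n_h .$$

By Lemma 3.1, every matrix in $\mathcal N'$ annihilates $\ker Z$. We may therefore regard $\mathcal N'$ as a space of block-diagonal matrices on $\operatorname{Im}Z$, where it contains the positive definite matrix $Z$. The new block orders satisfy $n_j'\le n_j$ and $n_h'\le n_h-1$.

Induction gives matrices $Z_1,\dots,Z_{\ell-1}$ and integers $r'_j$ for $\mathcal N'$. As a matrix on $\mathbb R^n$, $Z_{\ell-1}$ has kernel $\ker Z\neq\{0\}$. Set $Z_\ell=P$, $r_h=r_h'+1$, and $r_j=r'_j$ for $j\ne h$. Then $r_j\le n_j$ for all $j$, and

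$$\gamma(n_h,r_h)=n_h+\gamma(n_h-1,r'_h)\ge n_h+\gamma(n_h',r_h').$$

Together with $\gamma(n_j,r_j)\ge\gamma(n'_j,r'_j)$ for $j\ne h$, this proves (4). □

By (1), the matrices $Z_1,\dots,Z_\ell$ form an FR sequence for $F_{\mathcal N}$.

**Remark 3.1.** Lemma 3.1 needs (3) only for $Y$ near $Z$. The multiplicity of $\lambda_1$ is an integer-valued semialgebraic function on $\mathcal N$, so it is locally constant outside a set of measure zero. After normalizing $P=I$, we may thus take $Z=Y-\lambda_1(Y)I$ for a Gaussian random $Y\in\mathcal N$. Given $P$, a sequence as in Lemma 3.2 is then found with probability one, in exact arithmetic, using only eigenvalue decompositions and linear equations.

### 3.2 A Lower Bound for MSD

Fix the block orders $n_j$, the ranks $\rho_j$, and integers $1\le s\le d\le n-\rho$. Call an $s\times p$ array $(a_{ij})$ of nonnegative integers *admissible* if

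$$\sum_j a_{ij}\ge1\ \text{ for all } i,\qquad \sum_i a_{ij}\le n_j-\rho_j\ \text{ for all } j,\qquad \sum_{i,j}a_{ij}=n-\rho-d+s.$$

Such arrays exist because $s\le n-\rho-d+s\le n-\rho$. Define

$$\Delta=\sum_j\big(t(n_j)-t(\rho_j)\big),\qquad \Phi(s,d)=\min\Big\{\sum_{i,j}t(a_{ij})\ \Big|\ (a_{ij})\text{ admissible}\Big\}.$$

The number $\Delta$ is the trivial upper bound for IPS. The function $\Phi(s,d)$ decreases as $d$ increases, so the next inequality bounds MSD from below.

**Theorem 3.1.** *If $\mathrm{SD}(F)=s\ge1$ and $\mathrm{MSD}(F)=d$, then*

$$\mathrm{IPS}(F)\le 1+\Delta-\Phi(s,d).\tag{5}$$

*Proof.* Take a shortest FR sequence $V_0\supsetneq\dots\supsetneq V_s$, with exposing vectors $W_1,\dots,W_s$. Let $U_i$ be the orthogonal complement of $V_i$ in $V_{i-1}$, and put $n_{ij}=\dim U_i^{(j)}$.

With respect to $V_{i-1}=U_i\oplus V_i$, each $W\in\mathcal M(V_i)$ has the form

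$$W|_{V_{i-1}}=\begin{bmatrix}C&B\\B^T&0\end{bmatrix}.$$

The block structure confines $B$ to a space of dimension $\beta_i=\sum_jn_{ij}\dim V_i^{(j)}$. Let $\mathcal B_i$ be the space of matrices $B$ that occur. Let $\mathcal N_i$ be the space of matrices $C$ that occur together with $B=0$. The map $W\mapsto W|_{V_{i-1}}$ on $\mathcal M(V_i)$ has kernel $\mathcal M(V_{i-1})$. Therefore

$$\dim\mathcal M(V_i)-\dim\mathcal M(V_{i-1})=\dim\mathcal N_i+\dim\mathcal B_i.\tag{6}$$

Note that $W_i|_{V_{i-1}}=P_i\oplus0$ for a positive definite $P_i\in\mathcal N_i$. We bound the two terms in (6) separately.

We first show that

$$\dim\mathcal B_i\le\beta_i-1\quad\text{for } i<s.\tag{7}$$

Suppose instead that every $B$ allowed by the block structure occurs. Choose $W\in\mathcal M(V_i)$ with the same off-diagonal part as $W_{i+1}|_{V_{i-1}}$. For some symmetric $C$, we then have

$$(W_{i+1}-W+\lambda W_i)|_{V_{i-1}}=(C+\lambda P_i)\oplus W_{i+1}|_{V_i}.$$

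For large $\lambda$, this is positive semidefinite with kernel $V_{i+1}$. It merges two steps into one, contradicting $\mathrm{SD}(F)=s$. This proves (7).

Next apply Lemma 3.2 to $\mathcal N_i$ on $U_i$. We obtain matrices $Z_1,\dots,Z_{\ell_i}$ and integers $r_{ij}$. With $a_{ij}=n_{ij}-r_{ij}$, inequality (4) reads

$$\dim\mathcal N_i\le 1+\sum_j\big(t(n_{ij})-t(a_{ij})\big).\tag{8}$$

Each $Z_h\oplus0$ is the restriction to $V_{i-1}$ of a matrix in $\mathcal L^\perp$. These matrices give $\ell_i$ FR steps from $V_{i-1}$ to $V_i$, through the subspaces $\ker Z_h\oplus V_i$. Concatenating over $i$ shows that $\sum_i\ell_i\le d$.

Row $i$ of $(a_{ij})$ has sum $\dim U_i-\ell_i+1\ge1$. Column $j$ has sum at most $\sum_in_{ij}=n_j-\rho_j$. The total is

$$n-\rho-\sum_i\ell_i+s\ \ge\ n-\rho-d+s\ \ge\ s.$$

We can therefore lower entries, keeping every row nonzero, until the array is admissible. It follows that $\sum_{i,j}t(a_{ij})\ge\Phi(s,d)$.

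Finally, the identity $t(x+y)-t(y)=t(x)+xy$ gives $\sum_i\big(\beta_i+\sum_jt(n_{ij})\big)=\Delta$ by telescoping. Summing (6), and using (2), (7), (8) and $\dim\mathcal B_s\le\beta_s$, we obtain

$$\mathrm{IPS}(F)\le s+\Delta-\Phi(s,d)-(s-1).\qquad\square$$

For LP we have $\Delta=n-\rho$ and $\Phi(s,d)=n-\rho-d+s$. Then (5) becomes $\mathrm{IPS}(F)\le d+1-s$. By Fact 2.1, this forces $s=1$ and $\mathrm{IPS}(F)=d$, which recovers [6, Corollary 4.2].

### 3.3 Extremal Systems

**Theorem 3.2.** *Fix $n_j$, $\rho_j$ and $1\le s\le d\le n-\rho$. Assume that $s=1$, or that $\rho_j\ge1$ for all $j$. Then $d\le 1+\Delta-\Phi(s,d)$. For every integer $q$ with $d\le q\le1+\Delta-\Phi(s,d)$, there is a system with ranks $\rho_j$ and*

$$\mathrm{SD}(F)=s,\qquad\mathrm{MSD}(F)=d,\qquad\mathrm{IPS}(F)=q.$$

*Proof.* Let $(a_{ij})$ attain $\Phi(s,d)$. Partition $\{1,\dots,n\}$ into sets $S_0,S_1,\dots,S_s,S_*$ as follows. From block $j$, put $\rho_j$ indices into $S_*$ and $a_{ij}$ indices into $S_i$ for $1\le i\le s$. The remaining indices form $S_0$, so $|S_0|=d-s$.

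For $1\le i<s$, choose $\alpha_i\in S_i$ and $\omega_i\in S_*$ in the same block. The hypothesis makes this possible. Write $W[S]$ for a principal submatrix. Let $\mathcal N_{\max}$ consist of all $W\in\mathcal E$ such that, for some reals $\tau_1,\dots,\tau_s$,

$$W[S_*]=0,\qquad W[S_i]=\tau_iI\quad(1\le i\le s),\qquad W(\alpha_i,\omega_i)=\tau_{i+1}\quad(1\le i<s).\tag{9}$$

The first two conditions define a space of dimension $\Delta-\Phi(s,d)+s$. The third prescribes $s-1$ distinct entries that were free. Thus $\dim\mathcal N_{\max}=1+\Delta-\Phi(s,d)$.

Define

$$G_1=\sum_{h\in S_1}e_he_h^T,\qquad G_i=\sum_{h\in S_i}e_he_h^T+e_{\alpha_{i-1}}e_{\omega_{i-1}}^T+e_{\omega_{i-1}}e_{\alpha_{i-1}}^T\quad(2\le i\le s).$$

The $d$ matrices $e_he_h^T$ $(h\in S_0)$, $G_1,\dots,G_s$ are linearly independent and lie in $\mathcal N_{\max}$. This proves the first assertion. Let $\mathcal N\subseteq\mathcal N_{\max}$ be any subspace of dimension $q$ containing them, and take $F=F_{\mathcal N}$.

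For $0\le i\le s$, let $H_i$ be the coordinate subspace indexed by $S_{i+1}\cup\dots\cup S_s\cup S_*$. In the order listed, the $d$ matrices give $d$ FR steps ending at $H_s$. Every matrix in $\mathcal N$ restricts to zero on $H_s$. Hence $V_*=H_s$, $\mathrm{IPS}(F)=q$ and $\mathrm{MSD}(F)\ge d$. Starting instead with $G_1+\sum_{h\in S_0}e_he_h^T$ shows that $\mathrm{SD}(F)\le s$.

It remains to prove that every FR sequence $V_0\supsetneq\dots\supsetneq V_\ell$ has $s\le\ell\le d$.

Suppose that $W\in\mathcal N$ and $W|_{H_i}\succeq0$ for some $i<s$. The rows of $W|_{H_i}$ indexed by $S_*$ have zero diagonal entries, so they vanish. By (9), $\tau_{i+2}=\dots=\tau_s=0$. The rows indexed by $S_{i+2},\dots,S_s$ then vanish as well. Only the block $\tau_{i+1}I$ remains, and so

$$\ker(W|_{H_i})\in\{H_i,H_{i+1}\}.\tag{10}$$

Let $W_h$ be the exposing vector of step $h$. By (1), $V_h\cap H_0$ is the kernel of the restriction of $W_h$ to $V_{h-1}\cap H_0$. By (10), the subspaces $V_h\cap H_0$ run through $H_0,H_1,\dots,H_s$ without skipping any. Thus exactly $s$ steps change $V_h\cap H_0$, and $\ell\ge s$.

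The number $\dim V_h-\dim(V_h\cap H_0)$ is the dimension of the projection of $V_h$ onto the coordinates in $S_0$. It starts at $d-s$ and never increases. It decreases at every step that leaves $V_h\cap H_0$ unchanged. There are therefore at most $d-s$ such steps, and $\ell\le d$. □

For several blocks with $s\ge2$ and some $\rho_j=0$, inequality (5) remains valid, but we do not claim that it is attained.

### 3.4 The Possible Values of SD, MSD and IPS

For a single block, the two theorems cover every case. Given integers $x\ge s\ge1$, write $x=us+v$ with $0\le v<s$, and define

$$T(x,s)=(s-v)\,t(u)+v\,t(u+1).$$

By convexity, this is the minimum of $\sum_it(a_i)$ over $s$ positive integers with sum $x$.

**Theorem 3.3.** *Let $n,s,d,q$ be positive integers and let $\rho\ge0$ be an integer. There is a feasible system over $\mathbb S^n_+$ with maximum feasible rank $\rho$ and $(\mathrm{SD},\mathrm{MSD},\mathrm{IPS})=(s,d,q)$ if and only if the following conditions hold:*

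1. *$s\le d\le n-\rho$.*
2. *$s=1$ if $\rho=0$.*
3. *$d\le q\le 1+t(n)-t(\rho)-T(n-\rho-d+s,\ s)$.*

*Proof.* For $p=1$ we have $\Phi(s,d)=T(n-\rho-d+s,s)$. Necessity follows from Facts 2.1 and 2.2 and Theorem 3.1. Condition 2 is the hypothesis of Theorem 3.2, which gives sufficiency. □

Since $T(x,s)\ge x^2/(2s)$, condition 3 implies the explicit lower bound

$$\mathrm{MSD}(F)\ \ge\ n-\rho+s-\sqrt{2s\,\big(1+t(n)-t(\rho)-\mathrm{IPS}(F)\big)}.$$

We can also eliminate $s$ and $\rho$. Recall that $\mathrm{ex}(n,K_{d+2})$ is the number of edges of the complete $(d+1)$-partite graph on $n$ vertices whose parts are as equal as possible.

**Corollary 3.1.** *Let $d\ge1$ and $n\ge2d+2$. Among systems over $\mathbb S^n_+$ with $\mathrm{MSD}(F)=d$, the maximum of $\mathrm{IPS}(F)$ is $1+\mathrm{ex}(n,K_{d+2})$. Among those with $F=\{0\}$, it is $1+t(n)-t(n-d+1)$.*

*Proof.* The second statement is the case $\rho=0$ of Theorem 3.3.

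For the first, the upper bound in condition 3 has the form $1+t(n)-\sum_{i=0}^st(c_i)$. Here the $c_i$ are nonnegative integers with sum $n-d+s$. If $s<d$, this sum is at least $2s+3$, so some $c_i\ge3$. Replace that $c_i$ by the two numbers $c_i-1$ and $2$. The number of terms and their sum both increase by one, while $\sum t(c_i)$ changes by $3-c_i\le0$.

Repeating this, we reach $d+1$ nonnegative integers with sum $n$. For these,

$$t(n)-\sum_it(c_i)=\sum_{i<h}c_ic_h\le \mathrm{ex}(n,K_{d+2}).$$

Theorem 3.3 gives equality for $s=d$ and $\rho=\lfloor n/(d+1)\rfloor$. □

Thus a system whose FR sequences all have length one can have $1+\lfloor n^2/4\rfloor$ implicitly redundant constraints. For fixed $d$, the maximum is asymptotically a fraction $d/(d+1)$ of $\dim\mathbb S^n$. When $F=\{0\}$, it is at most $1+(d-1)n$.

## 4 Maximum Singularity Degree for Blocks of Bounded Order

### 4.1 An Estimate within a Factor $k$

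In this section every block has order at most $k$. The number of blocks is unrestricted.

**Corollary 4.1.** *Assume that strict feasibility fails and that $\mathcal M(V_*)$ is spanned by positive semidefinite matrices. Then*

$$1+\frac{\mathrm{IPS}(F)-1}{k}\le\mathrm{MSD}(F)\le\mathrm{IPS}(F).$$

*In particular, if $F=\{0\}$, then $1+(m-1)/k\le\mathrm{MSD}(F)\le m$.*

*Proof.* Let $P$ be the sum of a positive semidefinite basis of $\mathcal M(V_*)$. Every matrix in this space annihilates $\ker P$, so Lemma 3.2 applies to it on $\operatorname{Im}P$. Since $\gamma(a,r)\le kr$ for $a\le k$, we obtain $\ell$ consecutive FR steps with $\mathrm{IPS}(F)\le1+k(\ell-1)$. The upper bound is Fact 2.1.

If $F=\{0\}$, then $\mathcal M(V_*)=\mathcal L^\perp$ contains a positive definite matrix. It is therefore spanned by positive definite matrices. □

The next example shows that the lower bound is sharp. It is also the main component of the reduction in Section 4.2.

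**Example 4.1.** Let $k\ge2$. For $\tau\in\mathbb R$ and $x=(x(1),\bar x)\in\mathbb R^k$, consider the standard matrix description of the ball [12, 13],

$$Q(\tau,x)=\begin{bmatrix}\tau+x(1)&\bar x^T\\ \bar x&(\tau-x(1))I_{k-1}\end{bmatrix}.$$

Its eigenvalues are $\tau\pm\|x\|$, together with $k-2$ copies of $\tau-x(1)$. Hence $Q(\tau,x)\succeq0$ if and only if $\|x\|\le\tau$.

Suppose that $\tau>0$ and $Q(\tau,x)\succeq0$. The kernel has dimension at most one unless $x=\tau e_1$, in which case it is spanned by $e_2,\dots,e_k$. In both cases,

$$\text{every }Q(\tau',x')\text{ restricts to a multiple of the identity on }\ker Q(\tau,x).\tag{11}$$

Now let $\mathcal N$ consist of the matrices $Q(\tau,x_1)\oplus\dots\oplus Q(\tau,x_p)$. Then $F_{\mathcal N}=\{0\}$ and $m=1+kp$. The first exposing vector of any FR sequence has $\tau>0$. By (11), each block can shrink at most once after that step. Hence $\mathrm{MSD}(F_{\mathcal N})\le1+p$, and equality holds in the lower bound of Corollary 4.1.

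In this example every first step makes at least $1+(k-1)p$ constraints redundant. So the corollary cannot be proved by bounding the loss at each step, as is done for LP.

**Remark 4.1.** The first version of Hu's paper states that, when $F=\{0\}$, MSD is subadditive over orthogonal decompositions of $\mathbb R^n$ [6, Theorem 3.2]. The revised version adds a hypothesis [7, Lemma 5.2], and our bound shows that one is needed. Let $\mathcal N$ consist of all matrices

$$\begin{bmatrix}\tau_1I_r&B\\B^T&\tau_2I_r\end{bmatrix}.$$

The restriction to either diagonal block has MSD one. Corollary 4.1 with $k=2r$ gives $\mathrm{MSD}(F_{\mathcal N})\ge1+(r^2+1)/(2r)$, which is unbounded.

### 4.2 NP-hardness of Any Better Factor

An algorithm *approximates MSD within a factor $\kappa$* if it returns a number between $\mathrm{MSD}(F)$ and $\kappa\,\mathrm{MSD}(F)$. When $F=\{0\}$, returning $m$ achieves the factor $k$. To show that this is optimal, we reduce from the following problem.

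GAP CONSTRAINT SATISFACTION (GAP-CSP$_{h,\delta}$)

INSTANCE: Boolean variables indexed by $1,\dots,r$, and constraints $\varphi_1,\dots,\varphi_c$. Each $\varphi_i$ is given by its truth table on a nonempty set $J_i$ of at most $h$ variables.

TASK: Distinguish the case where some assignment satisfies all constraints from the case where every assignment satisfies at most $\delta c$ of them.

For every $\delta>0$, there is a constant $h$ for which this problem is NP-hard. The PCP theorem [1, 2] gives this for some $\delta<1$. Taking conjunctions of all tuples of constraints of a fixed length gives it for every $\delta$. By repeating all constraints equally often, we may also assume $r+1\le\delta c$.

**Theorem 4.1.** *Fix $k\ge2$ and $0<\varepsilon<1-1/k$. For systems with integer data, blocks of order $1$ or $k$, and $F=\{0\}$, it is NP-hard to distinguish between*

$$\mathrm{MSD}(F)=m\qquad\text{and}\qquad\mathrm{MSD}(F)\le\Big(\frac1k+\varepsilon\Big)m.$$

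*Consequently, approximating MSD on these systems within any constant factor $\kappa<k$ is NP-hard.*

*Proof.* Take an instance of GAP-CSP$_{h,\delta}$ with $\delta=\varepsilon/2$. We use parameters $\tau\in\mathbb R$, $z\in\mathbb R^r$ and $x_1,\dots,x_c\in\mathbb R^k$. For each $i$ and each $\sigma\in\{0,1\}^{J_i}$ satisfying $\varphi_i$, define the linear form

$$u_{i,\sigma}=\sum_{v\in J_i:\ \sigma(v)=0}z(v)+\sum_{v\in J_i:\ \sigma(v)=1}\big(\tau-z(v)\big).$$

Let $W(\tau,z,x)$ be the block-diagonal matrix with the following blocks.

- *Variable blocks:* the scalars $z(v)$ and $\tau-z(v)$, for $v=1,\dots,r$.
- *Ball blocks:* the matrices $Q(\tau,x_i)$, for $i=1,\dots,c$.
- *Test blocks:* the scalars $4u_{i,\sigma}-x_i(l)$, for every pair $(i,\sigma)$ above and $l=1,\dots,k$.

Let $\mathcal N$ be the space of these matrices, and take $F=F_{\mathcal N}$. The construction takes polynomial time. The variable and ball blocks determine all parameters, so $m=1+r+kc$. The matrix $W(1,\frac12\mathbf 1,0)$ is positive definite, so $F=\{0\}$.

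Assume that an assignment $\xi\in\{0,1\}^r$ satisfies all constraints, and let $\sigma_i$ be its restriction to $J_i$. The matrix $W(1,\xi,0)$ is positive semidefinite, and we use it as the first exposing vector. This step removes all ball blocks. It leaves one variable block for each $v$, and the $k$ test blocks of each pair $(i,\sigma_i)$.

These $r+kc=m-1$ scalar blocks are linearly independent forms in the parameters. Indeed, when $\tau=0$, their values determine first $z$ and then $x$. We can therefore make any one of them equal to one and the others zero. Removing them one at a time gives an FR sequence of length $m$. Hence $\mathrm{MSD}(F)=m$.

Now assume that every assignment satisfies at most $\delta c$ constraints. Let $W(\tau,z,x)$ be the first exposing vector of an arbitrary FR sequence. Positive semidefiniteness gives $0\le z(v)\le\tau$ and $\|x_i\|\le\tau$. The matrix is nonzero, so we can scale it to have $\tau=1$.

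Define $\xi(v)=1$ if $z(v)\ge\frac12$, and $\xi(v)=0$ otherwise. If $\sigma$ differs from $\xi$ somewhere on $J_i$, then $u_{i,\sigma}\ge\frac12$, and so

$$4u_{i,\sigma}-x_i(l)\ge2-1>0 .$$

Thus a test block survives the first step only if $\sigma$ is the restriction of $\xi$ to $J_i$. This requires $\xi$ to satisfy $\varphi_i$, so at most $k\delta c$ test blocks survive. At most $r$ variable blocks survive. By (11), each of the $c$ ball blocks shrinks at most once more.

Every later step shrinks some block. The length of the sequence is therefore at most

$$1+r+k\delta c+c\ \le\ (1+\delta+k\delta)\,c\ \le\ \Big(\frac1k+2\delta\Big)m .$$

This proves the first statement.

For the second, choose $\varepsilon$ with $\kappa(1/k+\varepsilon)<1$. An approximation within $\kappa$ is at least $m$ in the first case and less than $m$ in the second. □

It is thus NP-hard to tell whether the LP identity $\mathrm{MSD}=\mathrm{IPS}$ holds exactly or fails by nearly the largest factor that Corollary 4.1 permits.

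### 4.3 Systems with Nonzero Feasible Points

Finally, we show that small blocks alone do not make MSD approximable. Write $\alpha(G)$ for the independence number of a graph $G$. Zuckerman [15] proved that, for every $\varepsilon>0$, approximating $\alpha(G)$ within $r^{1-\varepsilon}$ on graphs with $r$ vertices is NP-hard.

**Theorem 4.2.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm approximates MSD within $n^{1-\varepsilon}$ on systems with integer data, blocks of order at most two and $\mathrm{SD}(F)=1$.*

*Proof.* Fix an integer $h>2/\varepsilon$. Let $G$ be a graph on $\{1,\dots,r\}$, and put $\alpha=\alpha(G)$. For a tuple $\theta\in\{1,\dots,r\}^h$, let $\Gamma(\theta)$ consist of an extra index $0$ and all neighbors of entries of $\theta$.

We use parameters $u(0),\dots,u(r)$ and one parameter $x(\theta)$ for each tuple. Let $\mathcal N$ consist of the matrices with the following blocks.

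- The scalar $u(v)$, for $v=0,\dots,r$.
- The matrix $\begin{bmatrix}u(v)&x(\theta)\\x(\theta)&0\end{bmatrix}$, for each $\theta$ and each vertex $v$ occurring in $\theta$.
- The scalar $\pi_\theta=x(\theta)+\sum_{v\in\Gamma(\theta)}u(v)$, for each $\theta$.

Take $F=F_{\mathcal N}$. Its order satisfies $n\le r+1+(2h+1)r^h$. The choice $u=\mathbf 1$, $x=0$ leaves only the second coordinates of the $2\times2$ blocks, on which all of $\mathcal N$ restricts to zero. Hence $\mathrm{SD}(F)=1$. We claim that

$$\alpha^h\le\mathrm{MSD}(F)\le 4r\alpha^h.\tag{12}$$

For the lower bound, let $S$ be a maximum independent set. In the first step, take $u$ to be the indicator vector of $S$ and $x=0$. For every $\theta\in S^h$, the block $\pi_\theta$ survives, and the $2\times2$ blocks containing $x(\theta)$ lose their first coordinate. Setting $x(\theta)=1$ and all other parameters to zero now removes $\pi_\theta$ alone. This gives $\alpha^h$ further steps.

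For the upper bound, take any FR sequence. Let $D_i$ be the set of indices $v$ whose scalar block $u(v)$ has been removed after $i$ steps. By induction on $i$, a $2\times2$ block containing $u(v)$ is intact while $v\notin D_i$. Once $v\in D_i$, it is reduced to its second coordinate and never changes again. In particular, the exposing vector of step $i$ has $x(\theta)=0$ unless all entries of $\theta$ lie in $D_{i-1}$.

Call $\theta$ *free at $D$* if all its entries lie in $D$ and $\Gamma(\theta)\cap D=\emptyset$. The vertices in $D$ with no neighbor in $D$ form an independent set, so at most $\alpha^h$ tuples are free at $D$. The sets $D_i$ take at most $r+1$ nonempty values. Hence at most $(r+1)\alpha^h$ tuples are free at some $D_i$.

Suppose that $\theta$ is never free. Let $i_0$ be the first step with $\Gamma(\theta)\cap D_{i_0}\ne\emptyset$. Such a step exists because $0\in\Gamma(\theta)$. For each $i\le i_0$, the set $D_{i-1}$ misses $\Gamma(\theta)$, so it must also miss an entry of $\theta$. In these steps we therefore have $x(\theta)=0$ and $\pi_\theta=\sum_{v\in\Gamma(\theta)}u(v)$. This sum is zero for $i<i_0$ and positive for $i=i_0$. So $\pi_\theta$ is removed in step $i_0$, which enlarges $D_i$.

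Every step thus enlarges $D_i$ or removes $\pi_\theta$ for a tuple that is free at some time. The length is at most $(r+1)(1+\alpha^h)\le4r\alpha^h$, which proves (12).

If $\mu$ approximates $\mathrm{MSD}(F)$ within $n^{1-\varepsilon}$, then (12) gives

$$\alpha\le\mu^{1/h}\le\big(4rn^{1-\varepsilon}\big)^{1/h}\alpha=O\big(r^{1-\varepsilon+1/h}\big)\,\alpha .$$

For large $r$, this approximates $\alpha$ within $r^{1-\varepsilon/2}$. By [15], a polynomial-time algorithm for this implies P = NP. □
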